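\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{constraint}{Constraint}
\newcommand{\lin}{\lambda_{\text{in-order}}}
\newcommand{\lcut}{\lambda_{\text{cut}}}
\newcommand{\In}{\operatorname{In}}
\allowdisplaybreaks

\begin{document}
\title{The Price of In-Order Broadcast on Directed Acyclic Graphs with Point-to-Multipoint Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study in-order packet broadcast when one transmission can be heard by several nodes. For point-to-point links, Sinha, Paschos, Li, and Modiano showed that in-order delivery costs no throughput on a directed acyclic graph (DAG). We show that this does not extend to point-to-multipoint links, even up to a constant factor. If each node hears at most $d$ links, the worst-case loss factor is exactly $d$, which a single spanning tree already guarantees. Neither a fixed reordering window nor coding within a slot reduces it. For uncoded policies on interference-free DAGs of depth $D$, the worst-case factor is exactly $D$ in the limit of small packets. For uncoded policies on $n$-node DAGs, the factor can be $\Omega(\log^2 n)$; it is always $O(\log^3 n)$ without interference and $O(\log^4 n)$ under arbitrary activation constraints. Our examples use error-free, non-interfering channels, so that a node may receive on several links at once.
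\end{abstract}

\section{Introduction}
In a broadcast, every node of a network must obtain the packet stream of one source. Since packets are copied, a controller must in general know which subset of the stream each node holds. If every node receives the packets in order, this subset is described by one counter, and no resequencing buffer is needed.

Sinha, Paschos, Li, and Modiano~\cite{splm} proved that this simplification is free on a directed acyclic graph (DAG): for any link-activation constraints, an in-order policy achieves the broadcast capacity. They also gave a network with a directed cycle on which in-order policies achieve at most $5/6$ of the capacity. These results suggest that cycles are the obstacle to in-order delivery. However, each of their links has one receiver, whereas a radio transmission typically reaches many.

In this paper, we ask how much of their DAG theorem survives with point-to-multipoint links. Two requirements then conflict. In-order receivers can share a transmission only if they are at nearly the same point of the stream, and a node can feed another only if it is ahead of it. A DAG can impose both requirements on the same nodes. We measure the resulting loss by the \emph{price of in-order delivery}, the ratio of the broadcast capacity $\lambda^*$ to the best in-order rate $\lin$. Both are defined without coding, so the ratio is not a coding gain.

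Our contributions are the following.
\begin{itemize}
\item Over DAGs in which each node hears at most $d$ links, the supremum of the price is exactly $d$. The example is explicit, and it also defeats any fixed reordering window and arbitrary coding within a slot.
\item Over interference-free DAGs of depth at most $D$, the supremum of the price is exactly $D$ in the limit of small packets.
\item There are interference-free DAGs with $n$ nodes, and one transmitter per node, whose price is $\Omega(\log^2 n)$.
\item We give an in-order policy showing that the price is $O(\log^3 n)$ on every interference-free DAG, and $O(\log^4 n)$ on every DAG. The worst-case price is thus polylogarithmic in $n$; we do not determine the exponent.
\end{itemize}
The converse bounds hold on every sample path, and so apply to time-varying policies with unbounded delay and knowledge of the future.

In the literature, the policy of~\cite{splm} is developed further in~\cite{journal}, extended to time-varying DAGs in~\cite{stm}, and relaxed to several in-order classes for cyclic networks in~\cite{spm}. These works use point-to-point links. The closest work on point-to-multipoint links is that of Sinha and Modiano~\cite{sm}, who achieve the capacity by routing each packet over a connected dominating set and prove that a finite-horizon problem is NP-complete. Their policy does not enforce packet order. For lossy links, the throughput of go-back-$N$ protocols with many receivers is a classical subject~\cite{gj}; our links make no errors. The gap between routing and coding in radio networks is studied in~\cite{aghk}, and the benefit of letting receivers accumulate overheard signals in~\cite{my}. We know of no earlier bounds on the price of in-order delivery in error-free point-to-multipoint DAGs. Our policy uses two known tools: the partition of the arcs of a DAG by binary digits~\cite{egs,valiant}, and the random coloring argument for domatic partitions~\cite{fhks}.

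Section~\ref{sec:model} describes the model, and Section~\ref{sec:cap} defines the capacities. Section~\ref{sec:limits} gives the three constructions, and Section~\ref{sec:alg} the policy. The longer proofs are in the Appendix.

\section{The Point-to-Multipoint Network Model}\label{sec:model}
A network is a tuple $\mathcal G=(V,E,\bm c,\mathcal S)$ with $n=|V|\ge2$ nodes, $m=|E|$ links, and a source $r\in V$. A link $e$ has a tail $i_e\in V$, a receiver set $J_e\subseteq V$, and a positive integer capacity $c_e$. In each time slot, the controller selects an activation vector $\bm s\in\mathcal S\subseteq\{0,1\}^E$. An active link $e$ may carry up to $c_e$ packets that $i_e$ holds at the start of the slot. Every node of $J_e$ hears them and may accept or discard each one. Accepted packets are kept. The model of~\cite{splm} is the case $|J_e|=1$.

The network is \emph{interference-free} if $\mathcal S=\{0,1\}^E$, as when the links use separate channels~\cite{sm}. It is a \emph{DAG} if the arcs $(i_e,j)$, $j\in J_e$, form an acyclic graph in which every node is reachable from $r$. All networks below are DAGs.

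Let $\In(j)=\{e\mid j\in J_e\}$ be the set of links that $j$ hears. The \emph{in-degree} of the network is $\max_j|\In(j)|$. Let $h(j)$ be the number of arcs on a longest path from $r$ to $j$. The \emph{depth} of the network is $\max_j h(j)$.

The numbers of packets arriving at $r$ are i.i.d.\ over slots with mean $\lambda$, and packets are numbered $1,2,\dots$ as they arrive. Multiplying all capacities by an integer $M$ corresponds to making the packets $M$ times smaller. We write $[k]=\{1,\dots,k\}$.

\section{Broadcast Capacity and In-Order Delivery}\label{sec:cap}
Let $R_j(t)$ be the number of packets that node $j$ holds at the start of slot $t$, with $R_j(0)=0$. We use the definition of capacity from~\cite{splm}.

\begin{definition}
A policy \emph{achieves} the arrival rate $\lambda$ if $R_j(T)/T\to\lambda$ almost surely for every $j$. The \emph{broadcast capacity} $\lambda^*$ is the supremum of the achievable rates.
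\end{definition}

\subsection{Bounds on the broadcast capacity $\lambda^*$}
The single-node cut bound of~\cite{splm} remains valid:
\begin{equation}\label{eq:cut}
\lambda^*\le\lcut\triangleq\max_{\bm\beta\in\operatorname{conv}(\mathcal S)}\ \min_{j\ne r}\sum_{e\in\In(j)}c_e\beta_e .
\end{equation}
Indeed, $R_j(T)\le\sum_{t<T}\sum_{e\in\In(j)}c_es_e(t)$ for all $j\neq r$, and the time averages of $\bm s(t)$ have a limit point in $\operatorname{conv}(\mathcal S)$.

A \emph{cover} is a set of links that meets $\In(j)$ for every $j\ne r$. Covers play the role of the connected dominating sets in~\cite{sm}. Let $\kappa$ be the largest size of a family of covers, with repetition allowed, that uses each link $e$ at most $c_e$ times.

\begin{lemma}\label{lem:cover}
In an interference-free DAG, $\kappa\le\lambda^*\le\kappa+m$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

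\subsection{In-order policies and two relaxations}
\begin{constraint}[In-order delivery~\cite{splm}]\label{con:order}
Between slots, each node $j$ holds exactly the packets $1,\dots,R_j(t)$.
\end{constraint}
We denote by $\lin$ the supremum of the rates achievable under Constraint~\ref{con:order}. The policy of~\cite{splm} also makes a node wait until all its in-neighbors hold a packet. We do not require this, which only strengthens our converse bounds. The first of these bounds also holds under each of two weaker constraints.

\begin{constraint}[Window $W$]\label{con:window}
Between slots, a node that holds packet $p$ holds every packet $p'\le p-W$.
\end{constraint}
Here $W$ is a positive integer, and $W=1$ gives Constraint~\ref{con:order}.

\begin{constraint}[Coding within a slot]\label{con:code}
The packets have independent uniform payloads $P_1,P_2,\dots$ in a finite alphabet $\mathcal A$, $|\mathcal A|\ge2$. Between slots, node $j$ stores exactly $P_1,\dots,P_{R_j(t)}$. An active link $e$ carries an arbitrary function, with values in $\mathcal A^{c_e}$, of what its tail stores. Each node computes its new payloads from its store and from everything it hears in the current slot. The functions, activations, and counters do not depend on the payloads.
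\end{constraint}
Constraint~\ref{con:code} permits nonlinear codes, and it lets a receiver cancel unwanted packets by combining several links.

\subsection{Serving nodes in groups}
All our in-order policies keep certain groups of nodes at a common point of the stream.

\begin{definition}
A \emph{group schedule of rate $\mu$} consists of an ordered partition $G_1,G_2,\dots$ of $V\setminus\{r\}$, activation vectors $\bm s(t)$, and integers $b_g(t)\ge0$ such that:
\begin{enumerate}
\item in slot $t$, simultaneously for all $g$, the active links can carry $b_g(t)$ given packets to all nodes of $G_g$, using for these packets only links with tails in $\{r\}\cup G_1\cup\dots\cup G_{g-1}$;
\item for each $g$, the time average of $b_g(t)$ converges almost surely to a limit that is at least $\mu$.
\end{enumerate}
\end{definition}
Given such a schedule, we give the nodes of $G_g$ one counter $C_g$, set $C_0=R_r$, and update
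\begin{equation}\label{eq:tandem}
C_g(t+1)=\min\{C_g(t)+b_g(t),\ C_{g-1}(t)\}.
\end{equation}

\begin{lemma}\label{lem:group}
If a group schedule of rate $\mu$ exists, then $\lin\ge\mu$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\section{Limits of In-Order Broadcast on a DAG}\label{sec:limits}

\subsection{Networks of bounded in-degree}
Consider a path $0\to1\to\dots\to N$ of unit-capacity links, and give the source $0$ one more unit-capacity link that all other nodes hear. The capacity is $2$: odd packets use the shared link and even packets use the path. Under Constraint~\ref{con:order}, however, a packet cannot overtake an earlier one. If the shared link moves a packet past many nodes, then those nodes cannot at the same time be passing other packets along the path. We will see that $\lin\le1+2/N$.

We repeat this conflict at $d$ scales. For integers $d,\rho\ge2$ and $M\ge1$, the interference-free network $\mathcal N(d,\rho,M)$ has nodes $0,\dots,N$, where $N=\rho^{d-1}$ and $r=0$. For each \emph{scale} $b\in\{0,\dots,d-1\}$ and each multiple $i$ of $\rho^b$ with $0\le i<N$, it has a link of capacity $M$ with
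\[
i_e=i,\qquad J_e=\{i+1,\dots,i+\rho^b\}.
\]
Every node $j\ne r$ hears exactly one link of each scale. Hence the links of each scale form a cover, and $\lambda^*=dM$ by~\eqref{eq:cut} and Lemma~\ref{lem:cover}.

\begin{theorem}\label{thm:degree}
(a) Every DAG of in-degree at most $d$, with any activation set, has $\lin\ge\lambda^*/d$.

(b) On $\mathcal N(d,\rho,M)$, every rate achievable under Constraint~\ref{con:window} satisfies
\begin{equation}\label{eq:nested}
\lambda\le\frac{\lambda^*}{d}\Big(1+\frac{2W(d-1)}{\rho}\Big).
\end{equation}
Under Constraint~\ref{con:code}, the same bound holds with $W=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:degree}.
\end{IEEEproof}

Letting $\rho\to\infty$ shows that the worst-case price is exactly $d$. In the policy of part~(a), each node listens to one fixed link. Thus, in the worst case, no dynamic in-order policy improves on a single spanning tree. With point-to-point links, in contrast, an in-order policy is as good as all spanning trees together~\cite{splm}.

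\subsection{Networks of bounded depth}
The network $\mathcal N(d,\rho,M)$ is deep. In a shallow network, one can serve the nodes of each depth in turn, at the cost of repeating transmissions up to $D$ times. The next theorem shows that all these repetitions can be necessary.

\begin{theorem}\label{thm:depth}
(a) Every interference-free DAG of depth at most $D$ has $\lin\ge(\lambda^*-m)/D$.

(b) For every $D\ge2$ and $\epsilon>0$, there is an interference-free DAG of depth at most $D$ that satisfies
\[
\lin\le(1/D+\epsilon)\,\lambda^*
\]
after its capacities are multiplied by any integer $M\ge1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:depth}.
\end{IEEEproof}

As $M\to\infty$, the term $m$ becomes negligible, so the worst-case price for small packets is exactly $D$. The example consists of many paths of length $D$. The nodes of a path hear almost all channels of the source and get the remainder from their predecessors. To keep a path in step, the source must repeat packets on many channels. If it does not, the nodes of the path are at different points of the stream and cannot share its transmissions.

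\subsection{Networks of bounded size}
Taking $\rho=2d$ in Theorem~\ref{thm:degree} gives a price of $\Omega(\log n/\log\log n)$. A larger price results when the effects behind Theorems~\ref{thm:degree} and~\ref{thm:depth} multiply.

\begin{theorem}\label{thm:size}
Let $K$ be a sufficiently large integer, and let $N$ be an integer with $(\ln K)^3\le N\le K$. There is an interference-free DAG with $2NK^{15}+1$ nodes, depth at most $N+1$, and at most one outgoing link per node, in which $\lambda^*=K^{15}$ and
\[
\lin\le\frac{5\,\lambda^*}{\ln N\,\ln K}.
\]
For $N=K$, the price is $\Omega(\log^2n)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:size}.
\end{IEEEproof}

Intuitively, the in-neighbors of each node are spread over $\ln N$ distance scales, which costs the first factor. The nodes also hear different random sets of transmitters, so a long run of packets reaches many of them without a gap only if each packet is heard about $\ln K$ times on average.

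The network of Theorem~\ref{thm:size} fits the model of~\cite{sm}, where a node has one transmitter. The other two examples can be put in this form as well. Move each link to a new relay node, and give each original tail one link of capacity $\lambda^*$ that its relays hear. The capacity and the in-degree are unchanged, and the depth at most doubles. A relay knows only what its parent knows, so the upper bounds on the achievable rates carry over.

\section{In-Order Broadcast Algorithm}\label{sec:alg}
We now show that the price is always polylogarithmic in $n$. For a DAG of depth $D$, let
\[
\ell=\lceil\log_2(D+1)\rceil,\qquad\gamma=\ln(2n).
\]

\subsection{Options and disjoint covers}
For $e\in\In(j)$ we have $h(i_e)<h(j)$. As in~\cite{egs,valiant}, let $\operatorname{bit}(e,j)\in\{0,\dots,\ell-1\}$ be the most significant binary digit in which these two numbers differ. An \emph{option} is a pair $o=(\bm s,b)$ with $\bm s\in\mathcal S$ and $0\le b<\ell$. It offers node $j$ the capacity
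\[
a_{oj}=\sum_{e\in\In(j):\ \operatorname{bit}(e,j)=b}c_es_e .
\]
Our policy serves each node by one option. It needs a probability vector $(\alpha_o)$ and a number $\mu>0$ such that
\begin{equation}\label{eq:option}
\max_o\ \alpha_o\,a_{oj}\ge\mu\quad\text{for all }j\ne r.
\end{equation}
It also uses a simple form of the coloring argument in~\cite{fhks}.

\begin{lemma}\label{lem:color}
Given at most $n$ subsets of a finite set, each of size at least $a>0$, there are at least $a/(3\gamma)$ pairwise disjoint sets, each of which meets all the given subsets.
\end{lemma}
\begin{IEEEproof}
Let $x=a/\gamma$. If $x<3$, take the whole set. Otherwise, color the elements independently and uniformly with $\lfloor x\rfloor$ colors. A given color is absent from some subset with probability at most $ne^{-\gamma}=1/2$. Hence, in some coloring, at least $\lfloor x\rfloor/2\ge x/3$ colors appear in every subset.
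\end{IEEEproof}

\subsection{The grouped broadcast policy}
\noindent\rule{\columnwidth}{0.4pt}

\noindent\textbf{Grouped In-Order Policy:} Steps 1 and 2 are performed once, and Steps 3 and 4 in every slot.

\textbf{Step 1:} Each node $j\ne r$ selects an option $o=(\bm s,b)$ that attains the maximum in~\eqref{eq:option}, and sets $\theta_j=2^b\lfloor h(j)/2^b\rfloor$. Nodes with the same pair $(o,\theta)$ form a group. Order the groups by $\theta$, breaking ties arbitrarily.

\textbf{Step 2:} Assign to group $(o,\theta)$, where $o=(\bm s,b)$, the links
\[
E_{o,\theta}=\big\{e\mid s_e=1,\ 2^b\big(\lfloor h(i_e)/2^b\rfloor+1\big)=\theta\big\}.
\]
View each link $e$ as $c_e$ units of capacity. By Lemma~\ref{lem:color}, choose $B_{o,\theta}\ge\mu/(3\gamma\alpha_o)$ disjoint sets of these units, such that every member of the group hears a unit of every set.

\textbf{Step 3:} Draw an option $o=(\bm s,b)$ from $(\alpha_o)$, independently of the past, and activate $\bm s$. Set $b_g(t)=B_{o,\theta}$ for each group $g=(o,\theta)$ with this option, and $b_g(t)=0$ for all other groups.

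\textbf{Step 4:} Update the counters by~\eqref{eq:tandem}. Send each new packet of a group on all units of one of its sets, using different sets for different packets.

\noindent\rule{\columnwidth}{0.4pt}

\begin{theorem}\label{thm:policy}
For a suitable choice of $(\alpha_o)$, the grouped policy shows that
\[
\lin\ge\frac{\lcut}{3\,\ell^2\gamma}
\]
on every interference-free DAG, and that
\[
\lin\ge\frac{\lcut}{36\,\ell\,\gamma^3}
\]
on every DAG with an arbitrary activation set.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:policy}.
\end{IEEEproof}

In the parameter range of Theorem~\ref{thm:size}, the worst-case price on interference-free DAGs therefore lies between $\Omega(\log D\log n)$ and $O(\log^2D\log n)$. When $D$ is polylogarithmic in $n$, these bounds differ by a factor of $O(\log\log n)$.

\section{Conclusion}
The optimality of in-order broadcast on DAGs depends on links having one receiver. With point-to-multipoint links, the worst-case price equals the in-degree. For small packets and no interference, it equals the depth, and it is always polylogarithmic in the number of nodes. On interference-free DAGs, the gap between $\log^2n$ and $\log^3n$ remains open. Our examples also rely on large receiver sets and on simultaneous reception, so they do not settle the price when receiver sets are small or when simultaneous transmissions collide.

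\appendix
When a slot is fixed, a primed quantity such as $R_v'$ or $x_p'$ denotes the value after the slot, and the unprimed quantity denotes the value before it.

\subsection{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:group}}\label{app:basic}
We begin with Lemma~\ref{lem:group}. By induction, the counters in~\eqref{eq:tandem} are nondecreasing in $t$ and satisfy $C_0(t)\ge C_1(t)\ge\cdots$. The packets sent to $G_g$ are thus held by the source and by all earlier groups. The policy is therefore feasible, and it is in-order if nodes discard everything else they hear.

Let $S_g(t,T)=\sum_{\tau=t}^{T-1}b_g(\tau)$. Unrolling~\eqref{eq:tandem} shows that $C_g(T)$ is the minimum of $S_g(0,T)$ and the numbers
\[
C_{g-1}(t)+S_g(t+1,T),\qquad 0\le t<T.
\]
Suppose that $\lambda\le\mu$ and $C_{g-1}(t)=\lambda t+o(t)$. Then all these numbers are at least $\lambda T-o(T)$, uniformly in $t$. Since $C_g\le C_{g-1}$, we get $C_g(T)/T\to\lambda$. The strong law of large numbers gives this limit for $g=0$, and induction on $g$ proves Lemma~\ref{lem:group}.

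For the lower bound in Lemma~\ref{lem:cover}, let $\lambda\le\kappa$ and assign the packets to the $\kappa$ covers in rotation. For each cover, every node $j\ne r$ listens to one fixed link of that cover. Each link of the cover uses one unit of capacity to send the cover's packets in sequence, as its tail obtains them. The number of packets sent obeys a recursion of the form~\eqref{eq:tandem} with service $1$. By induction on the depth of the tail, it grows at rate $\lambda/\kappa$. Hence every node receives packets at total rate $\lambda$.

For the upper bound, suppose that $\lambda$ is achieved. By time $T$, each node lacks only $o(T)$ of the packets that have arrived, so $\lambda T-o(T)$ packets have reached all nodes. The links that carried any one of them form a cover, and link $e$ has carried at most $c_eT$ packets. Therefore the linear program
\[
\max\Big\{\sum_{\text{covers }U}z_U\ \Big|\ z\ge0,\ \sum_{U\ni e}z_U\le c_e\ \ \forall e\Big\}
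\]
has value at least $\lambda$. A basic optimal solution has at most $m$ positive entries. Rounding them down gives $\kappa\ge\lambda-m$.

\subsection{Proof of Theorem~\ref{thm:degree}}\label{app:degree}
For part~(a), let $\bm\beta$ attain the maximum in~\eqref{eq:cut}. Each node $j\ne r$ selects a link $e\in\In(j)$ with $c_e\beta_e\ge\lcut/d$. The nodes that select $e$ form a group, and the groups are ordered by $h(i_e)$. The tail $i_e$ is the source or belongs to an earlier group. Draw i.i.d.\ activation vectors with mean $\bm\beta$, and put $b_g(t)=c_es_e(t)$. Lemma~\ref{lem:group} gives $\lin\ge\lcut/d\ge\lambda^*/d$.

We prove part~(b) in three steps. We first show that packets rarely overtake each other, then charge their movement to links, and finally bound the total movement in a slot.

\emph{Step 1: Jumps.} Fix a slot. Let $x_p$ be the largest node that holds packet $p$, with $x_p=0$ if $p$ has not yet arrived. The \emph{jump} of $p$ is the possibly empty interval
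\[
\Gamma_p=\{x_p+1,\dots,x_p'\}.
\]
Under Constraint~\ref{con:window}, $q\le p-W$ implies $x_q\ge x_p$ and $x_q'\ge x_p'$. Applying this also with $p$ and $q$ exchanged, we get
\begin{equation}\label{eq:overtake}
x_p<x_q\ \text{ and }\ x_q'<x_p'\quad\Longrightarrow\quad 0<|p-q|<W.
\end{equation}
Under Constraint~\ref{con:code}, the same holds with $W=1$.

\emph{Step 2: Charging jumps to links.}
\begin{lemma}\label{lem:charge}
Under either constraint, there are weights $w_e(p)\ge0$ such that:
\begin{enumerate}
\item[(i)] $\sum_pw_e(p)\le M$ for every link $e$;
\item[(ii)] $w_e(p)>0$ only if $\emptyset\ne\Gamma_p\subseteq J_e$;
\item[(iii)] $\sum_ew_e(p)=1$ whenever $\Gamma_p\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Without coding, if $\Gamma_p\ne\emptyset$, give weight $1$ to one link $e$ that delivers $p$ to node $x_p'$. Its tail holds $p$, so $i_e\le x_p$ and $\Gamma_p\subseteq J_e$. All other weights are zero.

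With coding, condition on the arrivals and on the policy's random choices, and measure information to the base $|\mathcal A|$. Let $Y_e$ be the symbol on link $e$, taken to be constant if $e$ is silent. Let $Y_e^+$ be the collection of symbols on the links of higher scale whose receiver sets contain $J_e$. With $P_{<p}=(P_1,\dots,P_{p-1})$, define
\[
u_e(p)=I(P_p;Y_e\mid P_{<p},Y_e^+).
\]
Put $w_e(p)=u_e(p)$ if $\Gamma_p\ne\emptyset$ and $x_p'\in J_e$, and $w_e(p)=0$ otherwise.

By the chain rule over $p$, the sum $\sum_pu_e(p)$ is at most the entropy of $Y_e$, which is at most $M$. This proves (i).

If $i_e$ does not hold $p$, then $Y_e$ is a function of $P_{<p}$ and $u_e(p)=0$. Hence $w_e(p)>0$ implies $i_e\le x_p$ and $x_p'\in J_e$, which proves (ii).

Finally, let $\Gamma_p\neq\emptyset$ and $j=x_p'$. The receiver sets of the $d$ links in $\In(j)$ are nested. The chain rule, applied from the highest scale to the lowest, gives
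\[
\sum_{e\in\In(j)}u_e(p)=I\big(P_p;(Y_e)_{e\in\In(j)}\mid P_{<p}\big).
\]
Node $j$ stores only part of $P_{<p}$ and decodes $P_p$ in this slot. The right side therefore equals $1$, which proves (iii).
\end{IEEEproof}

\emph{Step 3: Total movement.} Say that a pair $(e,p)$ is \emph{present} at node $j$ if $w_e(p)>0$ and $j\in\Gamma_p$. By (iii), $\sum_p|\Gamma_p|$ is the sum, over $j\in[N]$, of the weights of the pairs present at $j$. Among the pairs present at $j$, those of the lowest scale all use the same link, so their total weight is at most $M$. Call the remaining pairs \emph{extra} at $j$.

Fix a pair $(e,p)$, where $e$ has scale $b\ge1$, and suppose that it is extra at $j$. Then $j$ also lies in a jump $\Gamma_q$ with $|\Gamma_q|\le\rho^{b-1}$. There are two cases.
\begin{itemize}
\item $\Gamma_q$ contains the first or the last node of $\Gamma_p$. Then $j$ is among the first $\rho^{b-1}$ or the last $\rho^{b-1}$ nodes of $\Gamma_p$.
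\item $\Gamma_q$ contains neither. Then $x_p<x_q$ and $x_q'<x_p'$. By~\eqref{eq:overtake}, there are at most $2(W-1)$ such packets $q$.
\end{itemize}
Thus $(e,p)$ is extra at no more than $2W\rho^{b-1}$ nodes. There are $N/\rho^b$ links of scale $b$, so (i) yields
\begin{align*}
\sum_p|\Gamma_p|&\le NM+\sum_{b=1}^{d-1}\frac{N}{\rho^b}\,M\cdot2W\rho^{b-1}\\
&=NM\Big(1+\frac{2W(d-1)}{\rho}\Big).
\end{align*}
The jumps of each packet held by node $N$ have total length $N$. Summing over $T$ slots gives
\[
R_N(T)\le TM\big(1+2W(d-1)/\rho\big).
\]
Since $M=\lambda^*/d$, this proves~\eqref{eq:nested}.

\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}
For part~(a), let $G_g=\{j\mid h(j)=g\}$, and serve $G_g$ in the slots $t\equiv g\pmod D$. In such a slot, each of the $\kappa$ covers carries one packet on those of its links that are heard in $G_g$. The tails of these links have depth less than $g$. This is a group schedule of rate $\kappa/D$, and Lemmas~\ref{lem:cover} and~\ref{lem:group} give the claim.

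For part~(b), fix an integer $Q\ge\max\{2,5/\epsilon\}$, and let
\[
u=2Q^{D+2},\qquad k=DQu,\qquad F=k^2 .
\]

\begin{lemma}\label{lem:deaf}
There are sets $Z_1,\dots,Z_F\subseteq[k]$, of average size at most $2k/Q$, with the following property. For any $u$ pairwise disjoint subsets of $[k]$, each of size less than $D$, at most $F/Q^2$ of the sets $Z_f$ contain none of them.
\end{lemma}
\begin{IEEEproof}
Put each element in each $Z_f$ independently with probability $1/Q$. For a fixed family of $u$ subsets, $Z_f$ contains none of them with probability at most $(1-Q^{-D})^u\le e^{-2Q^2}$. This happens for more than $F/Q^2$ indices with probability at most $2^Fe^{-2F}\le e^{-F}$. There are at most $(u+1)^k\le e^{uk}$ families, and $e^{uk-F}<1/2$. By Markov's inequality, the average size exceeds $2k/Q$ with probability at most $1/2$.
\end{IEEEproof}

\emph{The network.} The source has $k$ \emph{shared} links, indexed by $[k]$, each of capacity $M$. For each $f\in[F]$ there is a path $r\to v_{f,1}\to\dots\to v_{f,D}$ of point-to-point links of capacity $M|Z_f|$. The nodes of this path also hear every shared link outside $Z_f$. Links with no capacity or no receiver are omitted.

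Every node other than $r$ hears total capacity $kM$. For each $c\in[k]$, shared link $c$ and the paths with $c\in Z_f$ form a cover. Taking each of these covers $M$ times respects all capacities, so $\lambda^*=kM$.

\emph{One slot.} Fix an in-order policy and a slot. A packet sent on the shared links is \emph{heavy} if it is sent on at least $D$ of them, and \emph{light} otherwise. Their numbers $n_H$ and $n_L$ satisfy
\begin{equation}\label{eq:light}
n_L+Dn_H\le kM .
\end{equation}
List the light packets in increasing order, and cut the list into \emph{blocks} of $\sigma=kM/Q$ packets and a shorter remainder. There are at most $Q$ blocks.

A light packet has a shared link in common with at most $DM$ packets, itself included. By greedy selection, every block therefore contains $\sigma/(DM)=u$ packets that are sent on pairwise disjoint sets of shared links. Call path $f$ \emph{lucky} if it hears all packets of some block on the shared links. Then $Z_f$ contains none of the $u$ sets of that block. By Lemma~\ref{lem:deaf}, at most $F/Q$ paths are lucky.

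For a path $f$ and $j\in[D]$, let $\widehat R_{f,j}=\max_{i\ge j}R_{v_{f,i}}$, and define
\[
I_j=\{p\mid \widehat R_{f,j}<p\le\widehat R_{f,j}'\}.
\]
Clearly $|I_j|\le kM$. Both endpoints of $I_j$ are nonincreasing in $j$, so the indices $j$ for which $I_j$ contains a given packet are consecutive. Hence
\begin{equation}\label{eq:overlap}
\sum_{j=1}^D|I_j|=\Big|\bigcup_{j}I_j\Big|+\sum_{j=1}^{D-1}|I_j\cap I_{j+1}|.
\end{equation}
Each packet of the union is delivered to a node of the path in this slot. The union thus has at most $n_L+n_H+DM|Z_f|$ elements.

If $p\in I_j\cap I_{j+1}$, then some $v_{f,i}$ with $i\ge j+1$ receives $p$ although $v_{f,i-1}$ does not hold it. So $I_j\cap I_{j+1}$ is an interval of packets that the path hears entirely on the shared links. Unless the path is lucky, this interval contains no block, and so it has at most $2\sigma+n_H$ elements. By~\eqref{eq:light} and~\eqref{eq:overlap}, a path that is not lucky satisfies
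\[
\sum_j|I_j|\le kM+DM|Z_f|+2D\sigma .
\]
A lucky path satisfies $\sum_j|I_j|\le DkM$. Averaging over the paths, we find that $\frac1F\sum_{f,j}\widehat R_{f,j}$ grows in each slot by at most
\[
kM\Big(1+\frac{2D}{Q}+\frac{2D}{Q}+\frac DQ\Big).
\]
If the policy achieves $\lambda$, this quantity grows at rate $D\lambda$. Hence $\lambda\le(1/D+5/Q)kM\le(1/D+\epsilon)\lambda^*$.

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}
We proceed in three steps. We define a random network, show that one realization limits every possible pattern of transmissions, and then bound the growth of a potential function in one slot. Let
\[
k=K^{15},\qquad H=\sum_{i=1}^N\frac1i,\qquad\Lambda=\frac{H\ln K}{2}.
\]
We have $\ln N\le H\le1+\ln K$, and $H\to\infty$ as $K\to\infty$.

\emph{Step 1: The network.} Besides the source, there are $\nu=2Nk$ nodes $(y,c)$, with \emph{level} $y\in\{1-N,\dots,N\}$ and \emph{color} $c\in[k]$. The source has one link, of capacity $k$, which is heard by all nodes of level at most $0$. Every other node has one link of capacity $1$, omitted if no node hears it.

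For each node $v$ of level $y\ge1$ and each color $c$, independently draw a distance $\delta\in[N]$ with probability $1/(\delta H)$, and let $v$ hear the node $(y-\delta,c)$. This distance law is the one used for small-world graphs in~\cite{kleinberg}.

The depth is at most $N+1$, and every node other than $r$ hears total capacity $k$. For each color, the links of that color and the source link form a cover. Hence $\lambda^*=k$ in every realization.

\emph{Step 2: Choosing a realization.} A nonempty set $Z\subseteq V\setminus\{r\}$ is \emph{sparse} for a node $v$ of level $y\ge1$ if, for some integer $\Delta\ge1$, all nodes of $Z$ have level at most $y-\Delta$ and $|Z|\le\Delta\Lambda$. This notion does not depend on the random draws, and it implies $|Z|\le2N\Lambda$. We say that $v$ \emph{misses} $Z$ if it hears no node of $Z$.

\begin{lemma}\label{lem:miss}
If $Z$ is sparse for $v$, then $v$ misses $Z$ with probability at least $1/K$.
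\end{lemma}
\begin{IEEEproof}
Let $\pi_c$ be the probability that the node of color $c$ heard by $v$ lies in $Z$. Then $\sum_c\pi_c\le|Z|/(\Delta H)\le(\ln K)/2$. Nodes of one color have distinct levels, so
\[
\pi_c\le\frac1H\sum_{i=0}^{|Z|-1}\frac1{\Delta+i}\le\frac{1+\ln(1+\Lambda)}{H}.
\]
For large $K$ we have $1+\Lambda\le H\ln K$, and $\ln\ln K\le H/3$ by the assumption on $N$. Thus $\pi_c\le(1+\ln H)/H+1/3\le1/2$. The draws for different colors are independent, so $v$ misses $Z$ with probability
\[
\prod_c(1-\pi_c)\ge e^{-2\sum_c\pi_c}\ge1/K.
\]
\end{IEEEproof}

A \emph{list} is a sequence of pairwise disjoint nonempty subsets of $V\setminus\{r\}$. A node $v$ of positive level is \emph{lucky} for a list if some contiguous part of the list contains at least $K^{14}$ sets that are sparse for $v$, and $v$ misses at most $K^9$ sets of that part.

\begin{lemma}\label{lem:lucky}
In some realization, every list has fewer than $K^7$ lucky nodes.
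\end{lemma}
\begin{IEEEproof}
Fix a list, a node $v$, and a contiguous part with at least $K^{14}$ sparse sets. A sparse set uses at most $2N\Lambda$ colors, and each color occurs in at most $2N$ sets of the list. A sparse set therefore shares a color with at most $4N^2\Lambda\le K^3$ sets, itself included. We can thus select $K^{11}$ sparse sets of the part, no two of which share a color.

Node $v$ misses these sets independently, each with probability at least $1/K$ by Lemma~\ref{lem:miss}. The expected number missed is at least $K^{10}$. By the Chernoff bound, at most $K^9$ are missed with probability at most $e^{-K^{10}/8}$.

A list has at most $\nu^2$ contiguous parts, and there are at most $(\nu+1)^\nu$ lists. For a fixed list, different nodes are lucky independently, since each event depends only on the draws of its own node. The probability that some list has $K^7$ lucky nodes is therefore at most
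\[
(\nu+1)^\nu\big(\nu^3e^{-K^{10}/8}\big)^{K^7}=e^{O(K^{16}\ln K)-K^{17}/8},
\]
where we used $\nu\le2K^{16}$. This is less than $1$ for large $K$.
\end{IEEEproof}

\emph{Step 3: The potential.} Fix such a realization, an in-order policy, and a slot. Let $q=K^8$. For $y\in[N]$, let $V_y$ be the set of nodes of level at least $y$. Let $T_y$ be the $q$-th largest counter $R_v$ in $V_y$, and let $\Phi_y$ be the mean of the $q$ largest. Then
\begin{equation}\label{eq:phi}
q\Phi_y=qT_y+\sum_{v\in V_y}(R_v-T_y)^+ .
\end{equation}
For a packet $p$, let $x_p$ be the largest $y\in[N]$ with $T_y\ge p$, or $0$ if there is none. Since $T_y$ is nonincreasing in $y$, we have $x_p<y$ if and only if $p>T_y$.

Let $Z_p$ be the set of nodes, other than $r$, that have level at most $x_p$ and transmit $p$ in this slot. These nodes send one packet each, so the nonempty sets $Z_p$, in the order of $p$, form a list. From now on, ``lucky'' refers to this list.

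Call $p$ \emph{stray} if it is transmitted by a node of some level $y>x_p$. The counter of such a node is at least $p>T_y$, and each level $y\in[N]$ has fewer than $q$ nodes with counter above $T_y$. Hence at most $Nq\le K^9$ packets are stray.

For $y\in[N]$, define
\[
B_y=\{p\mid x_p<y,\ |Z_p|>(y-x_p)\Lambda\}.
\]
A packet $p$ belongs to at most $|Z_p|/\Lambda$ of these sets. Therefore
\begin{equation}\label{eq:budget}
\sum_{y=1}^N|B_y|\le\frac{\nu}{\Lambda}=\frac{2Nk}{\Lambda}.
\end{equation}

Fix $y\in[N]$. For $v\in V_y$, let $I_v$ be the set of packets $p>T_y$ that $v$ acquires in this slot. It has at most $k$ elements, and by Constraint~\ref{con:order} it is an interval. The nonempty sets $Z_p$ with $p\in I_v$ thus form a contiguous part of the list. Node $v$ does not hear the source. So if $p\in I_v$, and $Z_p$ is empty or missed by $v$, then $p$ is stray. In particular, $v$ misses at most $K^9$ sets of this part.

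For $p\in I_v\setminus B_y$, the set $Z_p$ is either empty or sparse for $v$, with $\Delta=y-x_p$. The first case occurs at most $K^9$ times. If $v$ is not lucky, the second case occurs fewer than $K^{14}$ times, and so
\begin{equation}\label{eq:gain}
|I_v|\le|B_y|+K^{14}+K^9 .
\end{equation}

Let $U$ consist of $q$ nodes of $V_y$ with the largest counters after the slot. Every $v\in V_y$ satisfies $R_v'\le T_y+(R_v-T_y)^++|I_v|$. Summing over $U$ and using~\eqref{eq:phi}, \eqref{eq:gain}, and Lemma~\ref{lem:lucky}, we obtain
\begin{align*}
\Phi_y'-\Phi_y&\le\frac1q\sum_{v\in U}|I_v|\\
&\le|B_y|+K^{14}+K^9+\frac{K^7k}{q}\le|B_y|+\frac{3k}{K}.
\end{align*}
If the policy achieves $\lambda$, then every $\Phi_y$ grows at rate $\lambda$. Averaging over $y$ and over time, and using~\eqref{eq:budget}, we conclude that for large $K$,
\[
\lambda\le\frac{4k}{H\ln K}+\frac{3k}{K}\le\frac{5k}{\ln N\,\ln K}.
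\]

\subsection{Proof of Theorem~\ref{thm:policy}}\label{app:policy}
We may assume that $\lcut>0$. We first show that~\eqref{eq:option} implies
\begin{equation}\label{eq:mu}
\lin\ge\mu/(3\gamma).
\end{equation}
Suppose that node $j$ selects $o=(\bm s,b)$. If $\operatorname{bit}(e,j)=b$, then $\lfloor h(j)/2^b\rfloor=\lfloor h(i_e)/2^b\rfloor+1$. All links counted in $a_{oj}$ thus belong to $E_{o,\theta_j}$. Node $j$ hears at least $\mu/\alpha_o$ units of these links, so Lemma~\ref{lem:color} applies in Step~2.

For a fixed option $o$, the sets $E_{o,\theta}$ are disjoint, so the groups with that option can be served simultaneously. If $e\in E_{o,\theta}$, then either $i_e=r$ or $\theta_{i_e}\le h(i_e)<\theta$. In the second case $i_e$ lies in an earlier group. Finally, the time average of $b_g(t)$ for $g=(o,\theta)$ converges to $\alpha_oB_{o,\theta}\ge\mu/(3\gamma)$. Lemma~\ref{lem:group} now gives~\eqref{eq:mu}.

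\emph{No interference.} Give probability $1/\ell$ to each option $(\bm1,b)$. The capacities that these $\ell$ options offer to a node sum to at least $\lcut$. Hence~\eqref{eq:option} holds with $\mu=\lcut/\ell^2$, and the first bound follows.

\emph{Arbitrary activation sets.} Apply Carath\'eodory's theorem to the vectors $\big(\sum_{e\in\In(j)}c_es_e\big)_{j\ne r}\in\mathbb R^{n-1}$, $\bm s\in\mathcal S$. It shows that the maximum in~\eqref{eq:cut} is attained by a mixture of at most $n$ activation vectors. Divide the probability of each vector equally among its $\ell$ options. This gives a distribution $(p_o)$ on at most $n\ell\le n^2$ options such that
\[
\sum_op_oa_{oj}\ge a\triangleq\lcut/\ell\quad\text{for all }j\ne r.
\]
As in priority sampling~\cite{dlt}, take independent variables $\xi_o$ uniform on $(0,1]$, and put $w_o=\min\{1,\gamma p_o/\xi_o\}$.

Fix a node $j$. The options with $a_{oj}\ge a/2$ contribute at least $a/2$ to $\sum_op_oa_{oj}$. Each of them satisfies $w_oa_{oj}\ge a/2$ with probability $\min\{1,2\gamma p_oa_{oj}/a\}$. The probability that none does is at most $e^{-\gamma}=1/(2n)$. With probability greater than $1/2$, therefore, every $j\ne r$ has an option with $w_oa_{oj}\ge a/2$.

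By separating the event $\xi_o\le n^{-2}$, we get $\mathbb E[w_o]\le n^{-2}+2\gamma p_o\ln n$. Thus $\mathbb E[\sum_ow_o]\le1+2\gamma\ln n\le3\gamma^2$, and $\sum_ow_o\le6\gamma^2$ with probability at least $1/2$.

Choose an outcome in which both events occur, and let $(\alpha_o)$ be proportional to $(w_o)$. Then~\eqref{eq:option} holds with $\mu=a/(12\gamma^2)$, and~\eqref{eq:mu} gives $\lin\ge\lcut/(36\,\ell\gamma^3)$.

\end{document}
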